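# A fast Kashin splitting from three Fourier transforms and two random sign changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an $N\times N$ unitary matrix whose entries have modulus $N^{-1/2}$, such as a Fourier or Walsh–Hadamard transform. Let $U=FD_2FD_1F$, where $D_1,D_2$ are independent diagonal matrices of random signs. We prove that, with probability at least $1-1/N$, every $K\times K$ submatrix of $U$ has norm $O(\sqrt{K\log(eN/K)/N})$, simultaneously for all $K$. This is the bound known for a uniformly random unitary matrix. It follows that the graph of $U$ and its orthogonal complement form a Kashin splitting with constant distortion, and that $[I\ U]$ permits stable demixing at sparsity proportional to $N$. It also follows that $O(\varepsilon^{-2}K\log(eN/K))$ random rows of $U$, rescaled, form a $(K,\varepsilon)$-restricted isometry with high probability. For the cyclic Fourier transform, no single sign matrix $D$ makes $FDF$ a Kashin splitting with constant distortion.

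## I. Introduction

### 1.1 The square-root bottleneck

Two signals that are sparse in different bases can be separated when no vector is nearly sparse in both. Lewis [13] measures near sparsity by the *numerical sparsity*
$$\operatorname{ns}(x):=\|x\|_1^2/\|x\|_2^2 .$$
She shows that the Fourier transform satisfies $\operatorname{ns}(x)\operatorname{ns}(Fx)\ge N$, and that on $\mathbb Z_N$ a discrete Gaussian makes both factors $O(\sqrt N)$. Stable demixing with $[I\ F]$ therefore stops at sparsity $O(\sqrt N)$.

In contrast, a uniformly random unitary matrix $U$ satisfies
$$\operatorname{ns}(x)+\operatorname{ns}(Ux)\ge cN\qquad\forall x\ne0 \tag{1}$$
with high probability. This is a form of Kashin's theorem [11], stated in these terms by Bandeira, Lewis and Mixon [3]. Such a matrix is dense and unstructured. We ask whether a bounded number of Fourier transforms and sign changes can achieve (1).

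### 1.2 Main result and earlier work

**Definition 1.** An $N\times N$ unitary matrix is *flat* if all of its entries have modulus $N^{-1/2}$. A *random sign matrix* is a diagonal matrix whose diagonal entries are independent and uniform in $\{\pm1\}$.

Let $P_T$ denote the coordinate projection onto $T$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $F$ be flat, let $D_1,D_2$ be independent random sign matrices, and put $U=FD_2FD_1F$. With probability at least $1-1/N$,*
$$\|P_SUP_T\|_{2\to2}\le C\sqrt{\frac KN\log\frac{eN}K}\qquad\text{whenever }1\le K\le N\text{ and }|S|,|T|\le K. \tag{2}$$

For the cyclic Fourier transform or the Walsh–Hadamard transform, $U$ is specified by $2N$ bits and can be applied in $O(N\log N)$ operations. The estimate (2) agrees with Theorem 8 of [3] for a uniformly random unitary matrix, and it implies (1).

Products of Fourier transforms and random signs were introduced for dimension reduction by Ailon and Chazelle [1]. The closest earlier work is that of Ailon and Rauhut [2], who obtained restricted isometries with an optimal number of rows from such products, for $K$ up to roughly $\sqrt N$. Jain, Pillai, Sah, Sawhney and Smith [10] reached $K\le N/\operatorname{polylog}N$ in time $O(N\log N)$ with a construction based on Kac's walk.

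A single Fourier transform loses logarithmic factors. Burstein, Iosevich and Krause [5] show that $O(K\log(2K)\log(2eN/K))$ random rows of a flat matrix give a restricted isometry at fixed distortion, and for Walsh matrices this is sharp in a wide range [4]. Splittings into two sets of characters also lose logarithms [7], as do the estimates of [12] for random circulant matrices. Single subspaces of constant distortion can be built from very few random bits [9], but that construction does not provide a unitary matrix satisfying (2). To our knowledge, (1) was not known for any bounded product of Fourier transforms and sign matrices.

The difficulty is that the Fourier transform of a sparse vector can be concentrated on a few coordinates, chosen after the signs are known. This defeats one sign matrix. To defeat two, the vector between them would have to be concentrated in both time and frequency. There are few such vectors, and the proof makes this count effective at all amplitudes at once.

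### 1.3 Outline

Chapter II proves Theorem 1. Chapter III applies it to demixing and compressed sensing, and shows that one sign matrix does not suffice. Chapter IV lists open questions. The appendix proves two supporting lemmas.

## II. An uncertainty principle for iterated Fourier transforms

In this chapter, we first bound the contribution of the moderate entries of $Fx$. We then show that random signs spread out every vector in a certain small class. Lastly, we use this class to handle the large entries.

### 2.1 Background

We write $\operatorname{avg}$ for the average over the $N$ coordinates, and use the normalized quantities
$$\langle f,g\rangle:=\operatorname{avg}f\bar g,\qquad \|f\|:=\langle f,f\rangle^{1/2},\qquad \|f\|_{(K)}:=\max_{|T|=K}\|P_Tf\|.$$
The *density* of a set $S$ is $|S|/N$. Products of vectors are entrywise, and $\lesssim$ hides an absolute constant. Throughout, $G$ is a flat matrix and $D$ is a random sign matrix.

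Fix $K$ and put
$$\gamma:=K/N,\qquad \delta:=\sqrt{\gamma\log(e/\gamma)},\qquad \mathcal U(G):=\{Gx:\ |\operatorname{supp}x|\le K,\ \|x\|\le1\}.$$
Since $U$ is unitary, we may assume that $\delta$ is below a small absolute constant. Note that $\delta^2N\ge\log(eN)$, so $N$ is large.

The *clipped vector* $[f]_H$ replaces each entry of $f$ by the nearest point of the disc of radius $H$ about $0$. Clipping is 1-Lipschitz in each entry and in $H$. It commutes with $D$, and $\zeta[f]_H=[\zeta f]_{|\zeta|H}$ for $\zeta\in\mathbb C$.

Talagrand's inequality [15] states that if $\Phi$ is a convex function of the diagonal of $D$ that is $\sigma$-Lipschitz for $\|\cdot\|$, then $\Pr(|\Phi-\mathbb E\Phi|>\sigma s)\le Ce^{-cNs^2}$. We use it in the following form.

> **(C)** Suppose $\rho N\ge\log N$. For any family of $\exp(O(\rho N))$ such functions, all members satisfy $|\Phi-\mathbb E\Phi|\lesssim\sigma\sqrt\rho$, except with probability $N^{-10}$.

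We invoke (C) only $O(\log^2N)$ times for each $K$, so the total failure probability is at most $1/N$. In this chapter, "with high probability" means outside these failure events.

The first lemma is Maurey's empirical method. It is proved in Appendix A.1.

**Lemma 1.** *Let $q\ge1$ and $0<\tau\le\theta\sqrt N$. Put $\rho=Cq(\theta/\tau)^2\log(2+\tau/\theta)$, with $C$ a large absolute constant. Then $\rho N\ge\log N$, and $\{Gs:\operatorname{avg}|s|\le\theta\}$ can be partitioned into at most $e^{\rho N}$ cells so that any two members of a cell differ by at most $\tau$ outside a set of density $e^{-q}$.*

For $\lambda>0$, define the convex function
$$\Psi_\lambda(w):=\operatorname{avg}\sum_{\zeta^4=1}\exp\big(\lambda\operatorname{Re}(\zeta w)\big).$$

**Lemma 2.** *For all vectors $w,y$,*
$$\|w\|_{(K)}\lesssim\frac{\sqrt\gamma}{\lambda}\log\frac{e\Psi_\lambda(w)}{\gamma},\qquad \mathbb E\,\Psi_\lambda(w+GDy)\le e^{\lambda^2\|y\|^2/2}\,\Psi_\lambda(w).$$

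*Proof.* If $|T|=K$, the mean of $\exp(1+\lambda|w_t|/2)$ over $t\in T$ is at most $e\Psi_\lambda(w)/\gamma$. Since $\log^2$ is concave on $[e,\infty)$, Jensen's inequality gives the first claim. By flatness, each entry of $\operatorname{Re}(\zeta GDy)$ is a sum of random signs whose squared coefficients total at most $\|y\|^2$. The second claim then follows from $\cosh t\le e^{t^2/2}$. ∎

**Lemma 3.** *Let $\varphi(u)=(\varphi_i(u_i))_i$, where each $\varphi_i:\mathbb C\to\mathbb C$ is 1-Lipschitz. For every $z$,*
$$\mathbb E\sup_{u\in\mathcal U(G)}\operatorname{Re}\langle D\varphi(u),z\rangle\lesssim\delta\|z\|.$$

*Proof.* The vector contraction inequality [14] states that if real functions $\psi_i$ and $\mathbb R^2$-valued functions $\phi_i$ satisfy $|\psi_i(u)-\psi_i(u')|\le|\phi_i(u)-\phi_i(u')|$, then
$$\mathbb E\sup_u\sum_i\epsilon_i\psi_i(u)\le\sqrt2\,\mathbb E\sup_u\sum_{i,k}\epsilon_{ik}\phi_i(u)_k$$
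for independent random signs. Take $\psi_i(u)=\operatorname{Re}(\varphi_i(u_i)\bar z_i)$ and $\phi_i(u)=|z_i|(\operatorname{Re}u_i,\operatorname{Im}u_i)$. This bounds our expectation by $2\sqrt2\,\mathbb E\|G^*D|z|\|_{(K)}$. For $z\neq0$, apply Lemma 2 with $\lambda=\sqrt{\log(e/\gamma)}/\|z\|$, and use the concavity of the logarithm. ∎

The last lemma moves a clipping from one side of an inner product to the other. It is proved in Appendix A.2.

**Lemma 4.** *Let $\|b\|\le1$. Among any $n$ distinct powers of two there is an $M$ such that*
$$|\langle[b]_M,z\rangle-\langle b,[z]_M\rangle|\lesssim n^{-1/4}\qquad\text{whenever }\|z\|\le1.$$

### 2.2 Moderate amplitudes

To prove (2), we must show that
$$|\langle FD_1u,D_2v\rangle|\lesssim\delta\qquad\forall u\in\mathcal U(F),\ v\in\mathcal U(F^*). \tag{3}$$
In this section, we prove (3) with $u$ clipped at $L:=\delta^{-28}$.

**Lemma 5.** *With high probability, for all $u\in\mathcal U(F)$ and $v\in\mathcal U(F^*)$:*

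*(a) $\|P_SFD_1[u]_L\|\lesssim\delta$ for every $S$ of density at most $L^{-4}$;*

*(b) $|\langle FD_1[u]_L,D_2v\rangle|\lesssim\delta$.*

*Proof of (a).* We may assume $k:=\lfloor N/L^4\rfloor\ge1$. Take a $\frac12$-net of the unit sphere on each support of size $k$. Together these nets have between $N$ and $e^{\rho N}$ points, where $\rho=CL^{-4}\log L$. For each net point $s$, the function
$$\sup_u\operatorname{Re}\langle D_1[u]_L,F^*s\rangle$$
is convex and $L$-Lipschitz, and its mean is $O(\delta)$ by Lemma 3. Since $L\sqrt\rho\lesssim\delta$, the claim follows from (C).

*Proof of (b).* The vector $v-[v]_{L^2}$ has norm at most 1 and support of density at most $L^{-4}$. By (a), we may replace $v$ by $[v]_{L^2}$. We may also restrict $u$ and $v$ to $\delta$-nets, which have size at most $\binom NK(3/\delta)^{2K}\le\exp(O(\delta^2N))$.

*Decomposition.* Put $\Lambda=\log(1/\delta)$ and $\ell=\delta^{-1/2}$. Consider the $O(\Lambda)$ levels $\tau=2^j\ell$, $j\ge0$, that lie below $\min(L^2,\delta\sqrt N)$. At each level, apply Lemma 1 with $\theta=\delta$ and $q=120\Lambda$. This partitions $\mathcal U(F)$ into at most $e^{\rho_\tau N}$ cells, where
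$$\rho_\tau=C\Lambda^2\delta^2/\tau^2\ge(\log N)/N.$$
Fix a representative of each cell, and let $y_\tau$ be the representative of the cell of $u$, clipped at $L$. For larger $\tau=2^j\ell$, put $y_\tau=0$. Since $\|u\|_\infty\le\sqrt K\le\delta\sqrt N$, we have $|[u]_L-y_\tau|\le\tau$ outside a set of density $\delta^{120}$, and everywhere for the larger $\tau$. Define
$$\Delta_\tau=[y_\tau-y_{2\tau}]_{3\tau},\qquad y=\sum_\tau\Delta_\tau,\qquad r=\big[[u]_L-y\big]_\ell.$$
Outside a set of density $O(\Lambda\delta^{120})$, we have $y=y_\ell$ and $[u]_L=y+r$. All of these vectors have entries $O(L^2)$. Therefore
$$\|[u]_L-y-r\|\le\delta,\qquad\|\Delta_\tau\|\le2,\qquad\|y\|\le2,\qquad\|r\|\le3.$$
As $u$ varies, $\Delta_\tau$ takes at most $e^{2\rho_\tau N}$ values and $y$ takes at most $e^{2\rho_\ell N}$ values.

Decompose $[v]_{L^2}$ in the same way, clipping at $L^2$, and call the pieces $\Delta'_\sigma$, $y'$ and $r'$. It remains to bound the four terms of $\langle FD_1(y+r),D_2(y'+r')\rangle$.

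The distance from $FD_1\Delta_\tau$ to $\{w:\|w\|_\infty\le\Lambda\}$ is convex and $3\tau$-Lipschitz in $D_1$. By Hoeffding's inequality for each entry, its mean is $O(e^{-c\Lambda^2})\le\delta$. Hence (C) gives, for all $u$ and $\tau$,
$$FD_1\Delta_\tau=w+w',\qquad\|w\|_\infty\le\Lambda,\qquad\|w'\|\lesssim\Lambda\delta. \tag{4}$$
The same holds for $F^*D_2\Delta'_\sigma$.

*The pair $(y,y')$.* Suppose $\sigma\le\tau$, and condition on $D_1$. The linear function $\langle FD_1\Delta_\tau,D_2\Delta'_\sigma\rangle$ of $D_2$ has mean zero. By (4), its Lipschitz constant is
$$\|\Delta'_\sigma\cdot FD_1\Delta_\tau\|\lesssim\Lambda+\sigma\Lambda\delta.$$
There are at most $e^{4\rho_\sigma N}$ such functions. By (C), applied to real and imaginary parts, they are all
$$\lesssim(\Lambda\delta/\sigma)(\Lambda+\sigma\Lambda\delta)\lesssim\Lambda^2\delta^{3/2}.$$
For $\sigma>\tau$, exchange the roles of $D_1$ and $D_2$. Summing over the levels gives $O(\Lambda^4\delta^{3/2})\lesssim\delta$.

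*The pairs $(y,r')$ and $(r,y')$.* Condition on $D_1$. Summing (4) over $\tau$ gives
$$\|r'\cdot FD_1y\|\lesssim\Lambda^2+\ell\Lambda^2\delta\lesssim\Lambda^2.$$
Fix $y$, $y'$ and $\zeta$ with $\zeta^4=1$. Consider the supremum of $\operatorname{Re}\langle D_2r',\zeta FD_1y\rangle$ over those $v$ that produce $y'$. It is convex and $O(\Lambda^2)$-Lipschitz in $D_2$. With $y'$ fixed, $r'$ is an entrywise 1-Lipschitz function of $v$, so the mean of this supremum is at most $O(\delta)$ by Lemma 3. By (C), all of these suprema are
$$\lesssim\delta+\Lambda^2\sqrt{\rho_\ell}\lesssim\delta.$$
The pair $(r,y')$ is symmetric.

*The pair $(r,r')$.* There are $\exp(O(\delta^2N))$ such pairs. The function $\|r'\cdot FD_1r\|$ of $D_1$ is convex and $\ell^2$-Lipschitz. By flatness, its mean is at most $\|r\|\|r'\|\le9$. Since $\ell^2\delta=1$, (C) shows that it is $O(1)$ for all pairs. Conditioning on $D_1$ and applying (C) to $D_2$ then gives $|\langle FD_1r,D_2r'\rangle|\lesssim\delta$. ∎

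### 2.3 Simple vectors

In this section, we define a class of vectors whose entries can be very large, but which is small enough for one random sign matrix to spread out all of its members. Define the scales
$$\Lambda_1:=\delta^{-4},\qquad\Lambda_{h+1}:=\exp(\Lambda_h/7),\qquad L_h:=\Lambda_h^7.$$
Thus $L_1=L$, $L_{h+1}=\exp(\Lambda_h)$ and $\Lambda_{h+1}\ge16\Lambda_h$.

**Definition 2.** A *$G$-test of order $h$* is a vector $[Gs]_H$ with
$$\|s\|\le1,\qquad\operatorname{avg}|s|\le1/L_h,\qquad0\le H\le L_{h+1}.$$
A vector is *$G$-simple* if it is a finite sum of $G$-tests, with at most $\Lambda_h$ tests of each order $h$.

A test of order $h$ has norm at most 1, and its entries are bounded by
$$A_h:=\min(L_{h+1},\sqrt N/L_h).$$
Multiplying it by a scalar of modulus at most 1 gives another test of order $h$.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ such that, for each fixed $r\in[\delta,1]$, with high probability every $G$-simple vector $\alpha$ satisfies*
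$$\|GD\alpha\|_{(K)}\le C_0\,\delta\,\big(r+\|\alpha\|^2/r\big).$$

*Proof.* We split $\alpha$ into layers by amplitude, in the spirit of Haviv and Regev [8], and then expose the signs one layer at a time.

*Step 1: describing $\alpha$ at each level.* Consider the levels $\tau=2^j\delta^2$, $j\ge0$. Call the order $h$ *active at $\tau$* if $\tau/\Lambda_h^3\le A_h$, and call $\tau$ *active* if some order is active at it. Each order $h$ is active at $O(\Lambda_h)$ levels. The active levels form an initial segment of length $O(\log N)$.

Fix a representation of each simple vector, padded with zeros so that it has $\lfloor\Lambda_h\rfloor$ tests of order $h$. At level $\tau$, for every test $[Gs]_H$ of active order $h$, record:

- the cell of $Gs$ in Lemma 1, with $\theta=1/L_h$, accuracy $\tau/\Lambda_h^3$ and $q=10\Lambda_h$;
- the value of $H$, to within $\tau/\Lambda_h^3$.

There are $\exp(O(N\Lambda_h^{-6}\tau^{-2}))$ choices for the first item and $\exp(O(\Lambda_h))$ for the second. The second count is absorbed in the first, because activity implies $\tau^2\le N\Lambda_h^{-8}$. The complete record at an active level thus has at most $e^{\rho_\tau N}$ values, where we now set
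$$\rho_\tau:=C\tau^{-2}\sum_{h\text{ active at }\tau}\Lambda_h^{-5}.$$
We have $\rho_\tau N\ge\log N$ by Lemma 1. Also $\rho_{2\tau}\le\rho_\tau/4$, and
$$\sum_\tau\tau\sqrt{\rho_\tau}\lesssim\sum_h\Lambda_h\cdot\Lambda_h^{-5/2}\lesssim\delta^2. \tag{5}$$

For each record, fix one simple vector that has it. Let $g_\tau$ be the vector fixed for the record of $\alpha$. Corresponding tests of order $h$ in $\alpha$ and $g_\tau$ differ by at most $2\tau/\Lambda_h^3$. This holds everywhere if $h$ is inactive, and outside a set of density $e^{-10\Lambda_h}$ if $h$ is active. Hence
$$|\alpha-g_\tau|\le\delta^2\tau\quad\text{outside a set }E_\tau,$$
where
$$\sum_\tau\tau^2\frac{|E_\tau|}N\lesssim\sum_h\Lambda_h^7L_{h+1}^2e^{-10\Lambda_h}\lesssim\delta^4. \tag{6}$$
At an inactive level, $|\alpha|\le\delta^2\tau$ everywhere.

*Step 2: layers.* For each active $\tau$, let $I_\tau$ be the set of coordinates for which $\tau$ is the largest active level with $|g_\tau|>2\tau$. These sets are disjoint. Put
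$$y_\tau=P_{I_\tau}[g_\tau]_{7\tau},\qquad y=\sum_\tau y_\tau.$$
We claim that
$$\|\alpha-y\|\lesssim\delta^2(1+\|\alpha\|). \tag{7}$$
Given a coordinate $i$, let $\tau$ be the largest active level at which $i\in E_\tau$ or $|g_\tau(i)|>2\tau$. If there is none, then $y(i)=0$ and $|\alpha(i)|\le3\delta^2$. Otherwise, level $2\tau$ shows that $|\alpha(i)|\le6\tau$, and there are two cases.

- If $i\notin E_\tau$, then $y(i)=g_\tau(i)$ and $|\alpha(i)-y(i)|\le\delta^2\tau\le\delta^2|\alpha(i)|$.
- If $i\in E_\tau$, then $|y(i)|\le7\tau$, so $|\alpha(i)-y(i)|\le13\tau$.

Together with (6), these bounds give (7).

*Step 3: exposing the signs.* Put $\lambda=\sqrt{\log(e/\gamma)}/r$. We define vectors $w_\tau$ from the top down, starting with $0$ at the first inactive level. Given $w_{2\tau}$, consider the closed convex set
$$B_\tau:=\Big\{w:\ \Psi_\lambda(w)\le\exp\big(\tfrac1N+\tfrac12\lambda^2\|y_\tau\|^2\big)\,\Psi_\lambda(w_{2\tau})\Big\}.$$
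Let $w_\tau$ be the point of $B_\tau$ nearest to $w_{2\tau}+GDy_\tau$, and let $d_\tau$ be the distance between these two points.

Fix the records at all levels $\ge\tau$. There are at most $e^{2\rho_\tau N}$ choices, and each determines $I_\sigma$ and $y_\sigma$ for all $\sigma\ge\tau$. The vector $w_{2\tau}$ and the set $B_\tau$ then depend only on signs outside $I_\tau$. Condition on those signs.

The function $d_\tau$ is convex and $7\tau$-Lipschitz in the remaining signs. By Lemma 2 and Markov's inequality, it vanishes with probability at least $1-e^{-1/N}\ge1/(2N)$. Talagrand's inequality therefore forces its conditional mean to be $O(\tau\sqrt{(\log N)/N})$. The union bound in (C), taken over the records, now gives $d_\tau\lesssim\tau\sqrt{\rho_\tau}$ for all simple vectors at once.

Let $w$ be the final vector. By (5), and since the $y_\tau$ have disjoint supports,
$$\|GDy-w\|\lesssim\delta^2,\qquad\Psi_\lambda(w)\lesssim e^{\lambda^2\|y\|^2/2}.$$
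Lemma 2 gives
$$\|w\|_{(K)}\lesssim\frac{\sqrt\gamma}\lambda\Big(\log\frac e\gamma+\lambda^2\|y\|^2\Big)=\delta\Big(r+\frac{\|y\|^2}r\Big).$$
Combining this with (7) and $r\ge\delta$ completes the proof. ∎

### 2.4 Proof of the uncertainty principle

We now use Lemma 6 twice, once for each sign matrix. The first step below is the energy-decrement argument familiar from weak regularity lemmas.

*Proof of Theorem 1.* Assume the conclusion of Lemma 5. Assume also the conclusion of Lemma 6 for
$$(G,D,r)=(F^*,D_1,4C_0\delta)\qquad\text{and}\qquad(G,D,r)=(F,D_2,1).$$
Fix $u\in\mathcal U(F)$ and $v\in\mathcal U(F^*)$, and put $a=D_1u$. We prove (3).

*Step 1: removing the correlation with tests.* Start with $\alpha=0$. Whenever an $F^*$-test $y$ of order $h$ satisfies $|\langle a-\alpha,y\rangle|>\Lambda_h^{-1/2}$, add $\zeta\Lambda_h^{-1/2}y$ to $\alpha$, where $\zeta$ is the phase of this inner product.

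Each such step lowers $\|a-\alpha\|^2$ by more than $1/\Lambda_h$, so order $h$ is used at most $\Lambda_h$ times. Large orders are never used, since their tests have norm at most $\sqrt N/L_h$. The process therefore ends with an $F^*$-simple vector $\alpha$. The remainder $b:=a-\alpha$ satisfies $\|b\|\le\|a\|\le1$ and
$$|\langle b,y\rangle|\le\Lambda_h^{-1/2}\quad\text{for every }F^*\text{-test }y\text{ of order }h. \tag{8}$$
From $\|a-\alpha\|\le\|a\|$ and Lemma 6,
$$\|\alpha\|^2\le2|\langle a,\alpha\rangle|\le2\|F^*D_1\alpha\|_{(K)}\le8C_0^2\delta^2+\tfrac12\|\alpha\|^2.$$
Thus $\|\alpha\|\lesssim\delta$.

*Step 2: choosing thresholds.* Put $M_1=L_1$. For $h\ge2$, the interval $[L_h,L_{h+1}]$ contains at least $\Lambda_h$ powers of two. Choose $M_h$ among them by applying Lemma 4 to $b$. We claim that, for every $h\ge1$,
$$\|P_SF[b]_{M_h}\|\lesssim\Lambda_h^{-1/4}\quad\text{whenever }|S|/N\le L_{\max(h,2)}^{-2}. \tag{9}$$
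For $h=1$, this follows from Lemma 5(a), since $L_2\ge L^2$, $\|[b]_L-[a]_L\|\le\|\alpha\|$ and $\Lambda_1^{-1/4}=\delta$.

For $h\ge2$, let $s$ be a unit vector supported on $S$. Then $\operatorname{avg}|s|\le1/L_h$, so $[F^*s]_{M_h}$ is an $F^*$-test of order $h$. Lemma 4 and (8) give $|\langle[b]_{M_h},F^*s\rangle|\lesssim\Lambda_h^{-1/4}$, which proves (9).

*Step 3: the large entries have a nearly simple transform.* Write
$$b=[b]_L+\sum_{h\ge1}b_h,\qquad b_h:=[b]_{M_{h+1}}-[b]_{M_h}.$$
The sum is finite. We have $|b_h|\le|b|$, and $b_h$ vanishes where $|b|\le L_h$. Hence $\|b_h\|\le1$ and $\operatorname{avg}|b_h|\le1/L_h$. It follows that
$$\beta:=\sum_h[Fb_h]_{L_{h+1}}$$
is $F$-simple. The set $S_h=\{|Fb_h|>L_{h+1}\}$ has density at most $L_{h+1}^{-2}$. Applying (9) at $h$ and at $h+1$ gives
$$\|Fb_h-[Fb_h]_{L_{h+1}}\|\le\|P_{S_h}Fb_h\|\lesssim\Lambda_h^{-1/4}.$$
These errors sum to $O(\delta)$. Since $\|a-b\|\lesssim\delta$, we conclude that
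$$\|FD_1u-FD_1[u]_L-\beta\|\lesssim\delta.$$
In particular, $\|\beta\|\le3$. Lemma 5(b) and the second application of Lemma 6 now give
$$|\langle FD_1u,D_2v\rangle|\le|\langle FD_1[u]_L,D_2v\rangle|+\|FD_2\beta\|_{(K)}+O(\delta)\lesssim\delta.$$
This is (3), and a union bound over $K$ completes the proof. ∎

## III. Applications of the uncertainty principle

In this chapter, we derive two consequences of (2), and then show that the second sign matrix cannot be dropped. Norms with subscripts 1 and 2 are the usual unnormalized ones.

**Definition 3.** A matrix $A$ is a *$(K,\varepsilon)$-restricted isometry* if $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\varepsilon\|x\|_2^2$ for every $K$-sparse $x$.

### 3.1 Demixing at linear sparsity

**Theorem 2.** *There is an absolute constant $c>0$ such that every unitary matrix $U$ satisfying (2) has the following properties.*

*(a) $\operatorname{ns}(x)+\operatorname{ns}(Ux)\ge cN$ for all $x\ne0$.*

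*(b) The subspaces $\{(x,Ux)\}$ and $\{(x,-Ux)\}$ are orthogonal complements in $\mathbb C^{2N}$, and every $z$ in either one satisfies $\|z\|_1\ge c\sqrt N\|z\|_2$.*

*(c) Let $1\le K\le cN$ and $\|y-[I\ U]z\|_2\le\eta$. Every minimizer $z^\star$ of $\|z'\|_1$ subject to $\|y-[I\ U]z'\|_2\le\eta$ satisfies*
$$\|z^\star-z\|_2\lesssim\frac{\|z-z_K\|_1}{\sqrt K}+\eta,$$
*where $z_K$ is a best $K$-term approximation of $z$.*

*Proof.* Choose an absolute $\gamma_0>0$ so that the right side of (2) is at most $1/4$ for $K\le\gamma_0N$. Put $k=\lfloor\gamma_0N\rfloor$. If $k=0$, then $N$ is bounded and the claims hold for small $c$.

Otherwise, let $\|x\|_2=1$, and let $T$ and $S$ index the $k$ largest entries of $x$ and $Ux$. Then
$$1\le\|P_SUP_Tx\|_2+\|x-P_Tx\|_2+\|Ux-P_SUx\|_2\le\frac14+\frac{\|x\|_1+\|Ux\|_1}{\sqrt k}.$$
This gives the inequalities in (a) and (b). The two subspaces are orthogonal because $U$ is unitary.

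If $z=(z_1,z_2)$ is $k$-sparse, then
$$\big|\|z_1+Uz_2\|_2^2-\|z\|_2^2\big|\le\tfrac12\|z_1\|_2\|z_2\|_2\le\tfrac14\|z\|_2^2.$$
So $[I\ U]$ is a $(k,\frac14)$-restricted isometry. Theorem 6.12 of [6] gives the estimate in (c) for every $(2K,\frac14)$-restricted isometry. ∎

### 3.2 Fast compressed sensing with the Gaussian number of rows

Lewis [13] asks how the number of random Fourier rows needed for a restricted isometry compares with the Gaussian count $K\log(eN/K)$. For $F$ itself, a logarithmic loss is unavoidable when $K$ divides $N$ and is proportional to it [3]. For $U$, there is no loss at any sparsity.

**Theorem 3.** *There are absolute constants $C_1,c>0$ with the following property. Let $U$ be a unitary matrix satisfying (2), let $0<\varepsilon<1$, and suppose*
$$C_1\varepsilon^{-2}K\log(eN/K)\le M\le N.$$
*If $\Omega$ is a uniformly random set of $M$ rows, then $A=\sqrt{N/M}\,P_\Omega U$ is a $(K,\varepsilon)$-restricted isometry with probability at least $1-2e^{-c\varepsilon^2M}$.*

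*Proof.* Fix a $K$-sparse $x$ with normalized norm $\|x\|=1$, and put $w=Ux$. Obtain $w'$ by setting the $K$ largest entries of $w$ to zero. By (2), for large $C_1$,
$$\|w-w'\|\le\sqrt{N/M}\,\|w-w'\|\le\varepsilon/20.$$
For $k\ge K$, (2) also shows that the $k$th largest entry of $|w|^2$ is at most $C^2\log(eN/k)$. Hence
$$\operatorname{avg}\exp\Big(\frac{|w'|^2}{2C^2}\Big)\le\frac1N\sum_{k=1}^N\sqrt{\frac{eN}k}\le4.$$
Bernstein's inequality for subexponential variables, which also holds for sampling without replacement, gives
$$\Big|\frac1M\sum_{i\in\Omega}|w'_i|^2-\|w'\|^2\Big|\le\frac\varepsilon{20}$$
except with probability $2e^{-c'\varepsilon^2M}$. On this event, $\big|\|Ax\|^2-1\big|\le\varepsilon/2$.

Take a union bound over $\frac14$-nets of the unit spheres on all supports of size $K$. These nets have at most $\binom NK9^{2K}$ points in total. The norm of a Hermitian form is at most twice its largest modulus on such a net, which gives the result. ∎

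### 3.3 Limitations of one sign change

With no sign matrix, the discrete Gaussian of [13] rules out (1). With one sign matrix, a bump placed on a suitable arithmetic progression does the same.

**Theorem 4.** *Let $F$ be the Fourier transform on $\mathbb Z_N$. As $N\to\infty$, uniformly over all diagonal sign matrices $D$,*
$$\min_{x\ne0}\big(\operatorname{ns}(x)+\operatorname{ns}(FDFx)\big)=o(N).$$
*For random $D$, this minimum is $O(N/\log N)$ with probability tending to 1.*

*Proof.* Suppose $D$ is constant on $2\ell-1$ distinct points $a+jd$, $|j|<\ell$. Define $x$ by $(Fx)[a+jd]=\ell-|j|$, with $Fx=0$ elsewhere. Then
$$|x[t]|=\frac1{\sqrt N}\Big|\sum_{j=0}^{\ell-1}e^{2\pi ijdt/N}\Big|^2.$$
Thus $\|x\|_1=\ell\sqrt N$ and $\|x\|_2^2\ge2\ell^3/3$. Moreover, $FDFx=\pm F^2x$ is a reflection of $\pm x$. The sum of the two numerical sparsities is therefore at most $3N/\ell$.

Van der Waerden's theorem lets us take $\ell\to\infty$ uniformly in $D$. For random signs, take $\ell=\lfloor\frac14\log_2N\rfloor$. With probability tending to 1, one of $\lfloor N/(2\ell)\rfloor$ disjoint intervals of length $2\ell-1$ has constant sign. ∎

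## IV. Conclusions and future work

In Chapter II, we showed that the square submatrices of $FD_2FD_1F$ obey the bound known for a uniformly random unitary matrix. In Chapter III, this gave a fast Kashin splitting, stable demixing at linear sparsity, and fast restricted isometries with the Gaussian number of rows.

Our signs are random, and we do not know a deterministic choice of $D_1,D_2$ that satisfies (1). We also made no attempt to optimize constants. It would be interesting to know whether the best constant in (1) for $FD_2FD_1F$ agrees asymptotically with the one for a uniformly random unitary matrix.

## Appendix A. Supporting material

### A.1 Proof of Lemma 1

Let $\chi_t$ be $\sqrt N$ times the $t$th column of $G$, so its entries are unimodular. If $\operatorname{avg}|s|\le\theta$, then $Gs=\sum_tc_t\chi_t$ with $\sum_t|c_t|\le\theta\sqrt N$. Thus $Gs$ is the mean of a random vector with values in
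$$\{0\}\cup\{2\theta\sqrt N\zeta\chi_t:\ \zeta^4=1,\ 1\le t\le N\}.$$
Average $m=\lceil C'q\theta^2N/\tau^2\rceil$ independent copies, with $C'$ a large absolute constant. By Hoeffding's inequality, each entry of this average differs from that of $Gs$ by more than $\tau/2$ with probability at most $e^{-q}/2$. Some outcome is therefore within $\tau/2$ of $Gs$ outside a set of density $e^{-q}/2$. Assign such an outcome to each $Gs$, and form the cells accordingly.

The number of outcomes is at most $\binom{4N+m}m$. Since $\tau\le\theta\sqrt N$, we have $m\lesssim q\theta^2N/\tau^2$. Also $N/m\le\tau^2/\theta^2$. Hence
$$\log N\le\log\binom{4N+m}m\le m\log\big(e(1+4N/m)\big)\le\rho N.\qquad∎$$

### A.2 Proof of Lemma 4

Define
$$\omega(M):=\operatorname{avg}\Big(M^{-2}\min(|b|,M)^4+M|b|\,\mathbf 1_{|b|>M}\Big).$$
Summing geometric series in each coordinate gives $\sum_{j\in\mathbb Z}\omega(2^j)\lesssim\|b\|^2\le1$. So one of the $n$ given values satisfies $\omega(M)\lesssim1/n$. Now write
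$$\langle[b]_M,z\rangle-\langle b,[z]_M\rangle=\langle[b]_M,z-[z]_M\rangle-\langle b-[b]_M,[z]_M\rangle.$$
The second term on the right has modulus at most $\omega(M)$. By Hölder's inequality, the first has modulus at most
$$\big(\operatorname{avg}|[b]_M|^4\big)^{1/4}\big(\operatorname{avg}|z|^{4/3}\mathbf 1_{|z|>M}\big)^{3/4}\le\big(M^2\omega(M)\big)^{1/4}M^{-1/2}=\omega(M)^{1/4}.\qquad∎$$

## Bibliography

1. N. Ailon and B. Chazelle, The fast Johnson–Lindenstrauss transform and approximate nearest neighbors, *SIAM J. Comput.* 39 (2009).
2. N. Ailon and H. Rauhut, Fast and RIP-optimal transforms, *Discrete Comput. Geom.* 52 (2014).
3. A. S. Bandeira, M. E. Lewis and D. G. Mixon, Discrete uncertainty principles and sparse signal processing, *J. Fourier Anal. Appl.* 24 (2018).
4. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, arXiv:1903.12135.
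5. W. Burstein, A. Iosevich and B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.
6. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
7. O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, *Rev. Mat. Iberoam.* 24 (2008).
8. I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, in *Geometric Aspects of Functional Analysis*, Springer, 2017.
9. P. Indyk and S. Szarek, Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction, *RANDOM*, 2010.
10. V. Jain, N. S. Pillai, A. Sah, M. Sawhney and A. Smith, Fast and memory-optimal dimension reduction using Kac's walk, *Ann. Appl. Probab.* 32 (2022).
11. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).
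12. F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, *Comm. Pure Appl. Math.* 67 (2014).
13. M. E. Lewis, *Recent Advances in Compressed Sensing: Discrete Uncertainty Principles and Fast Hyperspectral Imaging*, M.S. thesis, Air Force Institute of Technology, 2015.
14. A. Maurer, A vector-contraction inequality for Rademacher complexities, *Algorithmic Learning Theory*, 2016.
15. M. Talagrand, An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities, *Proc. Amer. Math. Soc.* 104 (1988).
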